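# Pointwise Maximal Update Parametrization and Adam-Induced Caustics in Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal Update Parametrization (μP) asks that feature coordinates stay of order one as a network grows. In a Fourier Neural Operator (FNO) these coordinates are the point values of a function, yet the existing scaling rule for the number of modes $K$ controls only their mean square. We determine when every point value stays bounded under Adam, at any fixed width, depth and number of steps. For initialization scales $b_n$ and learning rates $c_n$ that are non-increasing in the frequency $n$, this holds if and only if $\sum_n b_n^2/(n+1)$ and $\sum_k c_{|k|}^2$ are bounded, where Adam's $\epsilon$ cuts off the second sum. The known scaling $1/\sqrt{\log K}$ is thus exactly critical for the initialization, and polynomially too large for the learning rate. The instability already occurs for Darcy flow. One Adam step on a circular inclusion turns the kernel into a superposition of wave propagators, which focus other interfaces into spikes of height up to $\sqrt{K/\log K}$.

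## 1 Introduction

Fourier Neural Operators (Li et al., 2021) learn solution maps of PDEs by training one weight matrix for each frequency up to a cutoff $K$. Li, Yoo and Yang (2025) asked how these weights should be scaled as $K$ grows. They computed the spectral norm of a random Fourier layer in dimension $d$, and proposed multiplying both its initialization scale and its Adam learning rate by $1/\sqrt{d\log K}$.

A spectral norm bounds features in mean square. Under width scaling little is lost this way: all empirical moments of the coordinates converge (Yang and Hu, 2021), so no coordinate grows like a power of the width. A function, however, can have a bounded mean square and a very tall spike, and the activations of an FNO act on point values. This leads to our question:

> *Which parametrizations keep the features of an FNO bounded at every point of the domain?*

**Theorem 1.1** (Informal version of Theorems 3.3 and 4.2). *Let Adam's $\epsilon$ be negligible. The features stay pointwise bounded on all bounded data if and only if*

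$$\sum_{n\le K}\frac{b_n^2}{n+1}=O(1)\qquad\text{and}\qquad\sum_{|k|\le K}c_{|k|}^2=O(1).$$

*Under the scaling of Li, Yoo and Yang, their worst-case size is $K^{d/2}/\sqrt{\log K}$. For two-phase Darcy inputs in the plane it is $\sqrt{K/\log K}$. Moreover, for any smooth non-convex test inclusion in random orientation, one step on a disc of almost any radius creates a spike of height at least of order $K^{1/6}/\sqrt{\log K}$.*

The main difficulty is dependence. Trained features and backpropagated signals depend on the random kernel that acts on them, and that kernel has a polynomially large norm on $L^\infty$. Classical bounds for random Fourier series therefore do not apply directly.

Our contributions are as follows.

- We classify the pointwise stable parametrizations, with upper and lower bounds that match up to constants and account for Adam's $\epsilon$.
- We show that when $\epsilon\to0$, no learning rate shared by all modes gives both pointwise stability and maximal updates. We give a mode-wise rule that achieves both.
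- We prove that Adam creates caustics in deep nonlinear FNOs on fixed Darcy data, and we find the largest possible growth rate.

## 2 Preliminaries

### 2.1 Fourier Neural Operators

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure. Let $e_k(x)=e^{ik\cdot x}$. For frequencies and shifts, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. An FNO of width $m$ and depth $L$ maps a scalar function $v$ to $f=Qh_L$, where

$$h_0=Pv,\qquad w_\ell=(W_\ell+\mathcal K_\ell)h_{\ell-1},\qquad h_\ell=\phi(w_\ell),\qquad \mathcal K_\ell h=\sum_{|k|\le K}R_\ell(k)\hat h(k)e_k .$$

Here $R_\ell(k)\in\mathbb C^{m\times m}$ and $R_\ell(-k)=\overline{R_\ell(k)}$. The real parameters of $\mathcal K_\ell$ are the entries of $R_\ell(0)$ and the real and imaginary parts of one matrix from each pair $\pm k$.

We call $P,W_\ell,Q$ the *local weights*. Their entries are initialized as independent centered Gaussians with fixed positive variances. The activation $\phi$ is tanh or GELU.

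### 2.2 Training with Adam

We minimize the batch average of $\frac12\|f-u\|_2^2$ with bias-corrected Adam (Kingma and Ba, 2015), applied to each real parameter. We take $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon\in[0,1]$, with $0/0=0$. The local weights have a fixed learning rate $\eta>0$.

For a single pair $(v,u)$, the gradients with respect to the pre-activations are

$$\delta_L=\phi'(w_L)\odot Q^\top(f-u),\qquad \delta_{\ell-1}=\phi'(w_{\ell-1})\odot(W_\ell+\mathcal K_\ell)^*\delta_\ell .$$

Let $\nu_0=1$ and $\nu_k=2$ for $k\ne0$. The gradient for $R_\ell(k)$, and its first update at learning rate $\eta c_{|k|}$, are

$$G_\ell(k)=\nu_k\,\hat\delta_\ell(k)\hat h_{\ell-1}(k)^*,\qquad \Delta_1R_\ell(k)=-\eta c_{|k|}S_\epsilon(G_\ell(k)).\tag{1}$$

Here $S_\epsilon$ applies $x\mapsto x/(|x|+\epsilon)$ to the real and imaginary part of every entry.

## 3 Theory

**Notations.** A second subscript $t$ denotes the value after $t$ steps, and $\Delta_t$ denotes the change since initialization. A superscript $(1)$ denotes the first channel, and $\mathbf e_i$ is a basis vector of $\mathbb R^m$. We fix $d,m,L,\eta,\beta_1,\beta_2$ and a horizon $T\ge1$. Implied constants may depend on these, but never on $K$.

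We write $X=O_P(s)$ if $X/s$ is tight. We write $X=\Omega_P(s)$ if for every $\zeta>0$ there is $a>0$ with $\mathbb P(X\ge as)\ge1-\zeta$ for all large $K$. The symbol $\Theta_P$ means both.

### 3.1 Problem setup

**Definition 3.1** (Mode-wise parametrization). For each $K$, a parametrization specifies $\epsilon$ and two non-increasing, non-negative sequences $(b_n)_{n=0}^K$ and $(c_n)_{n=0}^K$. The real parameters of $R_\ell(k)$ are initialized independently from $\mathcal N(0,b_{|k|}^2)$ and have learning rate $\eta c_{|k|}$. The parametrization is *flat* if $b_n=b$ and $c_n=c$ do not depend on $n$.

The flat parametrizations are those considered by Li, Yoo and Yang.

A *task* consists of $T$ deterministic batches and a deterministic test input $v'$, with all functions bounded by $1$. It may depend on $K$. Set

$$M=\max_{\ell\le L,\ t\le T}\|w_{\ell,t}(v')\|_\infty .$$

**Definition 3.2** (Pointwise μP). A parametrization is a pointwise μP if it has both properties below.

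- **Pointwise stability:** $M=O_P(1)$, uniformly over tasks.
- **Maximal updates:** for some task, some $a>0$ and all large $K$, with probability at least $a$ we have $\|\Delta_1\mathcal K_\ell\,h_{\ell-1,0}(v')\|_2\ge a$ in every layer.

### 3.2 Deriving the pointwise μP

Let $K_\epsilon=\min(K,\lfloor\epsilon^{-1/d}\rfloor)$, which equals $K$ when $\epsilon=0$. Define

$$\mathsf B^2=\sum_{n=0}^K\frac{b_n^2}{n+1},\qquad \mathsf C^2=\sum_{|k|\le K_\epsilon}c_{|k|}^2,\qquad \kappa=\max_n b_n\sqrt{\log(n+2)} .$$

We have $c_0\le\mathsf C$, and monotonicity gives $\kappa\le\mathsf B$. The condition $\kappa+c_0=O(1)$ keeps the spectral norms of the kernels bounded.

**Theorem 3.3** (Main result).

1. *A parametrization is pointwise stable if and only if $\mathsf B+\mathsf C=O(1)$.*
2. *Suppose $\kappa+c_0=O(1)$. Then $M=O_P(1+\mathsf B+\mathsf C)$, uniformly over tasks. Conversely, there is $a>0$ such that for every $K$, some task with a single training pair satisfies*
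$$\mathbb P\big(M\ge a(1+\mathsf B+\mathsf C)\big)\ge a .$$
3. *A pointwise stable parametrization is a pointwise μP if and only if $c_0=\Omega(1)$.*

The proof is in Appendix A.2. For the upper bound, we place the trained features in a set that is independent of the next kernel. We show that its Gaussian width is $O(1+\mathsf C)$ at every depth, and then bound the kernel on the whole set by chaining.

### 3.3 Discussions on the result

**Regarding the existing scalings.** For $\epsilon=0$ we obtain the following orders.

| Parametrization | $\mathsf B$ | $\mathsf C$ | Pointwise stable |
|---|---|---|---|
| Standard, $b,c\asymp1$ | $\sqrt{\log K}$ | $K^{d/2}$ | no |
| Li, Yoo and Yang, $b,c\asymp1/\sqrt{\log K}$ | $1$ | $K^{d/2}/\sqrt{\log K}$ | no |
| Rule (2) below | $1$ | $1$ | yes |

Their initialization is thus the largest flat one that is pointwise stable. A flat learning rate must be $O(K^{-d/2})$, and then the updates vanish in mean square.

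**Regarding Adam's $\epsilon$.** For a flat rate, $\mathsf C\asymp c\min(K^{d/2},\epsilon^{-1/2})$. Hence a flat pointwise μP exists exactly when $\epsilon$ stays bounded below. At the default $\epsilon=10^{-8}$, the growth stops only when the number of modes is of order $10^8$.

**Regarding the optimizer.** The upper bound uses only that the local weights stay bounded and the kernels move a controlled distance in $\ell^2$. Kernel gradients are bounded even in $\ell^1$ (see Lemma A.2). So gradient descent with a bounded learning rate is pointwise stable whenever $\mathsf B=O(1)$. The second condition comes from Adam's normalization.

### 3.4 A mode-wise rule

By Theorem 3.3, the choice

$$b_n=\frac{b_0}{\log(n+e)},\qquad c_n=\frac{(n+1)^{-d/2}}{\log(n+e)}\tag{2}$$

with fixed $b_0$ is a pointwise μP for every $\epsilon\in[0,1]$. To apply it, multiply the initial kernel and each Adam update by these two masks. The masks do not depend on $K$, so a proxy model and a larger model treat their common modes identically. The exponent $d/2$ cannot be lowered when $\epsilon=0$.

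## 4 Application to Darcy Flow

The lower bound in Theorem 3.3 uses constructed data. We now show that spikes also occur, with probability close to one, on fixed data of the kind used in Darcy benchmarks.

### 4.1 Problem setup

Let $d=2$ and $0<a_0<a_1\le1$. An *inclusion* is a domain $E$ bounded by a $C^\infty$ Jordan curve in $\{\|x\|<\pi\}$. Its coefficient field is $v_E=a_0+(a_1-a_0)\mathbf 1_E$. We train on one pair $(v_D,u)$, where $D=\{\|x\|<r\}$ and $r<\pi$.

**Assumption 4.1** (Target). The function $u$ is continuous, belongs to $H^1(\mathbb T^2)$, and satisfies $u(r\omega)\ne u(-r\omega)$ for almost every unit vector $\omega$.

For example, the mean-zero periodic solution of $-\nabla\cdot(v_D\nabla u)=\sin x_1$ qualifies. It is continuous by the De Giorgi–Nash theorem. It is odd in $x_1$ and even in $x_2$ by uniqueness. It is positive for $0<x_1<\pi$ by the strong maximum principle.

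### 4.2 Caustics after one step

**Theorem 4.2.** *Take a flat parametrization with $b,c=\Theta(1/\sqrt{\log K})$ and $\epsilon=o(K^{-3})$. For every inclusion $E$ and all bounded training data,*

$$\max_{\ell\le L,\ t\le T}\|w_{\ell,t}(v_E)\|_\infty=O_P\big(\sqrt{K/\log K}\big).$$

*After one step on $(v_D,u)$, under Assumption 4.1, the following hold.*

1. *If $r<\pi/2$ and $E$ is the centered disc of radius $2r$, then*
$$\|w_{1,1}(v_E)\|_\infty=\Theta_P\big(\sqrt{K/\log K}\big).$$
2. *Let $E$ be any non-convex inclusion, and let $\vartheta$ be an independent uniformly random rotation. For almost every $r$,*
$$\|w_{1,1}(v_{\vartheta E})\|_\infty=\Omega_P\big(K^{1/6}/\sqrt{\log K}\big).$$

The proof is in Appendix A.3. It shows that, at most frequencies of order $K$, the first update acts as a multiple of

$$\sigma_*(k)=s_1(\omega)+i\,s_2(\omega)\operatorname{sgn}\cos(2r\|k\|),\qquad \omega=k/\|k\|,\tag{3}$$

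where $s_1$ and $s_2$ are signs. The harmonics of this square wave are the wave propagators $e^{2inr\|k\|}$ with $n$ odd. Each moves an interface a distance $2|n|r$ along its normals, and focuses it where the radius of curvature equals that distance. A disc of radius $2r$ collapses to a point. A non-convex curve has every sufficiently large radius of curvature, so some harmonic always focuses part of it.

## 5 Related Works

### 5.1 μP and scaling

Yang and Hu (2021) introduced μP, and Yang et al. (2022) used it for hyperparameter transfer. Yang and Littwin (2023) and Everett et al. (2024) treat Adam and the scaling of $\epsilon$ with width. Vankadara et al. (2024) show that spectral conditions lose their usual implications in state space models. The closest work is Li, Yoo and Yang (2025), whose setting we adopt. They study flat parametrizations through spectral norms and make no claim about supremum norms.

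### 5.2 Theoretical analysis of FNOs

Koshizuka et al. (2024) study signal propagation in wide random FNOs. Cisneros-Velarde et al. (2025) study optimization near initialization as the width grows. Deterministic bounds for a Fourier layer carry a factor $K^{d/2}$ (Lanthaler et al., 2024; Bendahi et al., 2026). Theorem 3.3 identifies when training realizes this factor. Ainslie et al. (2026) study spectral bias by modeling Adam as preconditioned gradient descent. We know of no earlier pointwise classification, and no earlier proof that training creates caustics.

### 5.3 Tools from probability and Fourier analysis

Lemma A.1 is a form of the Salem–Zygmund estimate (Kahane, 1985), and our Riesz products are classical (Zygmund, 1959). Truncating a polynomial with random signs follows de Leeuw, Kahane and Katznelson (1977). Lemma A.3 is a variant of the chain rule of Maurer (2016).

Pinsky and Taylor (1997) explain focusing in Fourier sums of piecewise smooth functions through the wave equation, and $1/6$ is the classical exponent of a fold caustic (Duistermaat, 1974). The new point in Theorem 4.2 is that the optimizer produces the propagator, from elliptic data and through a deep random network.

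## 6 Conclusions and Limitations

**Conclusions.** Two explicit sums decide whether an Adam-trained FNO has bounded features at every point. For negligible $\epsilon$, bounded features and maximal updates are compatible only if the learning rate decays with frequency. With the existing flat scaling, one step on a Darcy problem creates polynomially large spikes.

**Limitations.** We work in the continuum at fixed width, depth and horizon. We report no experiments and do not claim that rule (2) improves test error. The spikes concern pre-activations and may be small at practical values of $K$ and $\eta$. The lower bounds in Theorem 4.2 use one training pair and need $\epsilon=o(K^{-3})$. We do not claim that the exponent $1/6$ is sharp.

## A Omitted theoretical results

We write $X=O_*(s)$ if $(\mathbb E|X|^p)^{1/p}\le C_ps$ for every finite $p$. The norm $\|\mathcal K\|$ is the operator norm on $L^2$.

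### A.1 Technical lemmas

**Lemma A.1.** *Let $\mathcal K$ be an initial kernel or its adjoint, and let $h\in L^2$ be deterministic.*

1. *$\|\mathcal K\|=O_*(\kappa)$, and $\|\mathcal Kh\|_4=O_*(b_0\|h\|_2)$.*
2. *If $\hat h$ is supported on $n\le|k|\le N$ with $n\le K$, then $\|\mathcal Kh\|_\infty=O_*\big(b_n\sqrt{\log(N+2)}\,\|h\|_2\big)$.*
3. *$\|\mathcal Kh\|_\infty=O_*(\mathsf B\|h\|_2)$.*

*Proof.* We have $\|\mathcal K\|=\max_k\|R(k)\|$, so the first bound is a Gaussian union bound. Each value $\mathcal Kh(x)$ is Gaussian with variance $\lesssim\sum_kb_{|k|}^2|\hat h(k)|^2$. This gives the $L^4$ bound. It also gives part 2: by Bernstein's inequality, a trigonometric polynomial of degree $N$ attains half its supremum on a fixed grid of $O((N+1)^d)$ points.

For part 3, let $n_j=2^{2^j}$. Split $h$ into the block $|k|\le n_1$ and the blocks $n_j<|k|\le n_{j+1}$ for $j\ge1$. Part 2 and Cauchy–Schwarz give the bound $\|h\|_2$ times the square root of

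$$b_0^2+\sum_{j\ge1,\ n_j<K}2^jb_{n_j}^2 .$$

This is $O(\mathsf B^2)$, because $2^jb_{n_j}^2\lesssim\sum_{n_{j-1}<n\le n_j}b_n^2/(n+1)$. ∎

**Lemma A.2.** *Suppose that $c_0$, the initial local weights and all $\|\mathcal K_{\ell,0}\|$ are bounded by a constant. Then for $t\le T$ the local weights are bounded, $\|\Delta_tR_\ell(k)\|\lesssim c_{|k|}$, and $\|\Delta_tR_\ell\|_{\ell^2}\lesssim\mathsf C$. For $t=1$ the bound on $c_0$ is not needed.*

*Proof.* Let $g$ be the largest absolute gradient of a real parameter so far. Adam's first moment has modulus at most $g$, and its second moment is at least $\beta_2^Tg^2/T$. Its normalized update is therefore $O(\min(1,g/\epsilon))$. This proves the first two claims.

Consequently all $h_\ell$ and $\delta_\ell$ are bounded in $L^2$. Let $g_k$ be the largest norm of $G_\ell(k)$ used in the first $t$ steps. By (1) and Cauchy–Schwarz, $\sum_kg_k\lesssim1$. Hence

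$$\|\Delta_tR_\ell\|_{\ell^2}^2\lesssim\mathsf C^2+\sum_{K_\epsilon<|k|\le K}c_{|k|}^2\,g_k/\epsilon .$$

If the last sum is non-empty, then $1/\epsilon\le(2K_\epsilon+1)^d$, so it is $\lesssim c_{K_\epsilon}^2(2K_\epsilon+1)^d\le\mathsf C^2$. For $t=1$, only the initial gradients enter. ∎

For a bounded set $H$ in a real Hilbert space, let $\operatorname{rad}H=\sup_{h\in H}\|h\|$. Let $\mathsf g(H)=\mathbb E\sup_{h\in H}\langle g,h\rangle$ be its Gaussian width. Expected suprema are defined through finite subsets. By the Sudakov–Fernique inequality, an $A$-Lipschitz map multiplies $\mathsf g$ by at most $A$.

**Lemma A.3.** *Let $N_g$ be a seminorm depending on a standard Gaussian vector $g$. Suppose that $\mathbb EN_g(h)\le\alpha\|h\|$, and that $g\mapsto N_g(h)$ is $\sigma\|h\|$-Lipschitz, for all $h$. Then*

$$\mathbb E\sup_{h\in H}N_g(h)\lesssim(\alpha+\sigma)\operatorname{rad}H+\sigma\,\mathsf g(H).$$

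*Proof.* We may assume that $H$ is finite and $\sigma>0$. The majorizing measure theorem (Talagrand, 2014) gives sets $H_n\subset H$, equal to $H$ for large $n$, with

$$|H_n|\le2^{2^n},\qquad\max_{h\in H}\sum_n2^{n/2}\operatorname{dist}(h,H_n)\lesssim\mathsf g(H).$$

By Gaussian concentration and a union bound, there is a random $Y\ge0$ with $\mathbb EY\lesssim1$ such that

$$N_g(h-h')\le(\alpha+Y\sigma2^{n/2})\|h-h'\|$$

for all $n$, all $h\in H_n$ and all $h'\in H_{n-1}\cup\{0\}$.

Let $n_0\ge0$ be minimal with $\sigma2^{n_0/2}\ge\alpha$. Join $0$ to $h$ through its nearest points in $H_{n_0},H_{n_0+1},\dots$. The first link costs $\lesssim(1+Y)(\alpha+\sigma)\operatorname{rad}H$. The remaining links cost $\lesssim(1+Y)\sigma\mathsf g(H)$ in total. ∎

**Lemma A.4.** *Let $p$ be real, smooth and homogeneous of degree one on a closed cone in $\mathbb R^2\setminus\{0\}$, with nowhere vanishing Hessian. Consider lattice squares of side $S=\lfloor K^{3/5}\rfloor$ inside the cone, at distance $\asymp K$ from the origin. The mean of $e^{ip(k)}$ over such a square tends to zero uniformly. The same holds for $p(k)=k\cdot y$ with fixed $y\notin2\pi\mathbb Z^2$.*

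*Proof.* The Hessian has rank one and norm $\asymp1/K$. So one of $|\partial_1^2p|$ and $|\partial_2^2p|$ is $\asymp1/K$ on the whole square. Van der Corput's second derivative test (Graham and Kolesnik, 1991, Theorem 2.2) bounds each sum in that direction by $O(SK^{-1/2}+K^{1/2})=o(S)$. The linear case is a geometric sum. ∎

By Weyl's criterion, $r\|k\|$ is asymptotically equidistributed modulo $2\pi$ on these squares.

### A.2 Proof of Theorem 3.3

**Upper bound.** Assume $\kappa+c_0=O(1)$. Let $\mathcal S$ be the set of operators $W+\mathcal K^R$, where $\mathcal K^R$ has symbol $R$ and

$$\|W\|\le A,\qquad\max_k\|R(k)\|\le A,\qquad\|R\|_{\ell^2}\le A\mathsf C .$$

Define

$$H_0=\{Pv':|P|\le A\},\qquad H_\ell=\{\phi(\mathcal K_{\ell,0}h+Sh):h\in H_{\ell-1},\ S\in\mathcal S\}.$$

By Lemmas A.1 and A.2, for a large constant $A$ the following holds with probability as close to one as we wish. For all $\ell$ and $t\le T$, we have $\|\mathcal K_{\ell,0}\|\le A$, $W_{\ell,t}+\Delta_t\mathcal K_\ell\in\mathcal S$ and $h_{\ell,t}\in H_\ell$.

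Suppose $\|\mathcal K_{j,0}\|\le A$ for $j\le\ell$. Clearly $\operatorname{rad}H_\ell\lesssim1$. We claim that $\mathsf g(H_\ell)\lesssim1+\mathsf C$.

For white noise $g$, put $N_g(h)=\sup_{S\in\mathcal S}\langle g,Sh\rangle$. This seminorm is $2A\|h\|_2$-Lipschitz in $g$. Moreover,

$$\langle g,\mathcal K^Rh\rangle\le\|R\|_{\ell^2}\Big(\sum_k|\hat g(k)|^2|\hat h(k)|^2\Big)^{1/2},\qquad \langle g,Wh\rangle\le A\sum_{i,j}|\langle g^{(i)},h^{(j)}\rangle| .$$

Thus $\mathbb EN_g(h)\lesssim(1+\mathsf C)\|h\|_2$. Lemma A.3 and the Lipschitz property of $\phi$ give

$$\mathsf g(H_\ell)\lesssim\mathsf g(\mathcal K_{\ell,0}H_{\ell-1})+\mathbb E\sup_{h\in H_{\ell-1}}N_g(h)\lesssim\mathsf g(H_{\ell-1})+1+\mathsf C .$$

Since $\mathsf g(H_0)\lesssim1$, the claim follows.

The set $H_{\ell-1}$ is independent of $\mathcal K_{\ell,0}$. Condition on the earlier kernels, with norms at most $A$. Apply Lemma A.3 to the seminorm $\|\mathcal K_{\ell,0}h\|_\infty$, for which $\alpha\lesssim\mathsf B$ and $\sigma\lesssim b_0\lesssim1$. We obtain

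$$\mathbb E\sup_{h\in H_{\ell-1}}\|\mathcal K_{\ell,0}h\|_\infty\lesssim1+\mathsf B+\mathsf C .$$

Finally, $\|Sh\|_\infty\le A\|h\|_\infty+A\mathsf C\|h\|_2$ for $S\in\mathcal S$. Markov's inequality and induction on $\ell$ give $M=O_P(1+\mathsf B+\mathsf C)$.

**Lower bound at initialization.** Let $j\ge0$ range over $3^j\le K$, and let $\beta^2=\sum_jb_{3^j}^2$. Monotonicity gives $\mathsf B\lesssim b_0+\beta$. If $\beta>0$, set $\lambda_j=b_{3^j}/\beta$ and

$$v'=e^{-1/2}\operatorname{Im}\prod_j\big(1+i\lambda_j\cos(3^jx_1)\big).$$

Then $|v'|\le1$. By uniqueness of balanced ternary expansions, the coefficient of $\cos(3^jx_1)$ is $e^{-1/2}\lambda_j$.

Given $P$, the function $w_{1,0}(v')$ is a centered Gaussian vector. By Jensen's inequality, deleting independent summands cannot increase its expected norm. So, with independent standard Gaussians $g_j$,

$$\mathbb E\|w_{1,0}\|_\infty\gtrsim|P_1|\,\mathbb E\Big\|\sum_jb_{3^j}\lambda_jg_j\cos(3^jx_1)\Big\|_\infty\gtrsim|P_1|\beta .$$

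The last step integrates against the probability density $\prod_j(1+\operatorname{sgn}(g_j)\cos(3^jx_1))$.

The choice $v'=1$ instead gives expected norm $\gtrsim|P_1|(1+b_0)$. The first two moments of a Gaussian norm are comparable. By the Paley–Zygmund inequality, one of these two inputs therefore satisfies

$$\mathbb P\big(M\ge a(1+\mathsf B)\big)\ge a .\tag{4}$$

This holds for every parametrization.

**Lower bound after one step.** Assume only that $\kappa=O(1)$ and $\mathsf C>0$. We construct a task with

$$\mathbb P\big(M\ge a\mathsf C-O(1)\big)\ge a .\tag{5}$$

*The weights.* Choose $A$ so that all initial kernels have norm at most $A$ with probability at least $0.9$. Let $q(k)$ be the first entry of

$$\phi'(0)^L(W_2+R_2(k))^*\cdots(W_L+R_L(k))^*Q^\top .$$

Condition on local weights in a fixed bounded open set on which all $P_j>\eta+1$, and on which $\operatorname{Re}q(k)\ge1$ whenever the kernel norms are at most $A$. A neighborhood of $W_\ell=\lambda I$ and $Q=\lambda\mathbf e_1^\top$, with $\lambda$ large, has the second property.

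*The data.* For a small constant $\gamma>0$, let

$$K'=\lfloor\gamma^4K_\epsilon\rfloor,\qquad n=(2K'+1)^d,\qquad\mathsf C'^2=\sum_{|k|\le K'}c_{|k|}^2\ge(\gamma^4/3)^d\,\mathsf C^2 .$$

The inequality uses monotonicity. For $|k|\le K'$, put $\tau_k=\big(\tfrac12c_{|k|}^2/\mathsf C'^2+\tfrac1{2n}\big)^{1/2}$, so that $\sum_k\tau_k^2=1$. By Khintchine's inequality there are signs $s_k=s_{-k}$ and $s'_k=s'_{-k}$ for which

$$V=\sum_{|k|\le K'}s_k\tau_ke_k,\qquad U=\sum_{|k|\le K'}s'_k\tau_ke_k,\qquad Z=\frac1{\mathsf C'}\sum_{|k|\le K'}s_ks'_kc_{|k|}e_k$$

have $L^4$ norms bounded by an absolute constant. Train on $v=\gamma\tanh(\gamma V)$ and $u=\tanh(\gamma U)$. Since $|\tanh z-z|\le z^2$,

$$\|v-\gamma^2V\|_2\lesssim\gamma^3,\qquad\|u-\gamma U\|_2\lesssim\gamma^2 .$$

*The gradient.* Define $\bar\delta_L=-\gamma\phi'(0)Q^\top U$ and $\bar\delta_{\ell-1}=\phi'(0)(W_\ell+\mathcal K_\ell)^*\bar\delta_\ell$. Both $h_{\ell-1}$ and $\bar\delta_\ell$ are independent of $\mathcal K_\ell$. So Lemma A.1 gives $\|w_\ell\|_4=O_*(\gamma^2)$ and $\|\bar\delta_\ell\|_4=O_*(\gamma)$. It follows that $\|\delta_L-\bar\delta_L\|_2=O_*(\gamma^2)$. Also,

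$$\|\delta_{\ell-1}-\bar\delta_{\ell-1}\|_2\lesssim(1+\|\mathcal K_\ell\|)\|\delta_\ell-\bar\delta_\ell\|_2+\|w_{\ell-1}\|_4\|\bar\delta_{\ell-1}\|_4 ,$$

and hence $\|\delta_1-\bar\delta_1\|_2=O_*(\gamma^2)$.

Put $x_k=-s'_k\hat\delta_1^{(1)}(k)/\gamma$ and $y_k=s_k\hat v(k)/\gamma^2$. With probability at least $0.8$, the kernel norms are at most $A$ and

$$\sum_{|k|\le K'}\big(|x_k-\tau_kq(k)|^2+|y_k-\tau_k|^2\big)\lesssim\gamma^2 ,$$

with a constant independent of $\gamma$.

Call $k$ *good* if both errors are at most $\sqrt\gamma\,\tau_k$. The other modes satisfy $\sum\tau_k^2\lesssim\gamma$, and hence $\sum c_{|k|}^2\lesssim\gamma\mathsf C'^2$. For small $\gamma$, every good mode has $\operatorname{Re}(x_k\bar y_k)\ge\tau_k^2/2\ge1/(4n)$.

*The update.* By (1),

$$s_ks'_k\,\Delta_1R_1(k)_{1j}=\eta c_{|k|}S_\epsilon(\nu_k\gamma^3P_jx_k\bar y_k).$$

If $K'\ge1$, then $n\epsilon\le3^d\gamma^4$. For small $\gamma$, the real part of $S_\epsilon$ is then at least $1/2$ on good modes, and it is at least $-1$ on the rest. If $K'=0$, the only mode is good and the real part is $\gtrsim\gamma^3$. Fix $\gamma$ small enough. In both cases, for every $j$,

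$$\sum_k\Delta_1R_1(k)_{1j}\,\hat Z(k)\gtrsim\mathsf C .$$

Take $v'=\tanh(\gamma'Z)$, so that $\|v'-\gamma'Z\|_2\lesssim\gamma'^2$. Lemma A.2 gives $\|\Delta_1R_1\|_{\ell^2}\lesssim\mathsf C$. For a small constant $\gamma'$, the last display therefore holds with $v'$ in place of $Z$.

The updated lifting $P^+$ has entries at least $1$, so $(\Delta_1\mathcal K_1P^+v')^{(1)}(0)\gtrsim\mathsf C$. The other terms of $w_{1,1}(v')(0)$ are $O_P(1)$, and $w_{1,1}(v')$ is continuous. This proves (5).

**Conclusion.** For part 2, use (5) when $\mathsf C$ exceeds a large multiple of $1+\mathsf B$, and use (4) otherwise.

In part 1, sufficiency follows from the upper bound. Conversely, stability forces $\mathsf B=O(1)$ by (4). Then $\kappa=O(1)$, and (5) forces $\mathsf C=O(1)$.

In part 3, necessity follows from $\|\Delta_1\mathcal K_1\|\lesssim c_0$. For sufficiency take $v=v'=1$ and $u=0$, so that all features are constant. At $P=Q^\top=\mathbf e_1$, $W_\ell=I$ and $R_\ell(0)=0$, every $h_\ell^{(1)}$ and $\delta_\ell^{(1)}$ is positive. On a fixed neighborhood of this point,

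$$\big|(\Delta_1\mathcal K_\ell h_{\ell-1})^{(1)}\big|=\eta c_0\sum_j\frac{|\delta_\ell^{(1)}|\,|h_{\ell-1}^{(j)}|^2}{|\delta_\ell^{(1)}h_{\ell-1}^{(j)}|+\epsilon}\gtrsim c_0 .$$

The probability of this neighborhood is bounded below, because $b_0=O(1)$. ∎

### A.3 Proof of Theorem 4.2

Write $\nabla_yF=F(\cdot+y)-F$ and $\chi=\mathbf 1_D$. For dyadic $N\ge2$, let $\Pi_N$ project onto $N/2<|k|\le N$, and let $\Pi_1$ project onto $|k|\le1$. Parseval's identity gives

$$\sum_{|k|\ge N/4}|\hat F(k)|^2\lesssim\operatorname*{avg}_{|y|\le1/N}\|\nabla_yF\|_2^2 .\tag{6}$$

**Upper bound.** We have $\|\nabla_yv_E\|_2\lesssim|y|^{1/2}$. Work on the event of Lemma A.2, whose probability is as close to one as we wish. There each layer is Lipschitz on $L^2$ and commutes with translations. So (6) gives $\|\Pi_Nh_{\ell,t}\|_2\lesssim N^{-1/2}$. By Cauchy–Schwarz on each dyadic block,

$$\|\mathcal K_{\ell,t}h_{\ell-1,t}\|_\infty\lesssim\sum_{N\le2K}N^{-1/2}\Big(\sum_{|k|\le\min(N,K)}\big(\|R_{\ell,0}(k)\|^2+c^2\big)\Big)^{1/2}=O_P\big((b+c)\sqrt K\big).$$

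Induction on $\ell$ proves the upper bound.

For the lower bounds we condition on the initial local weights, and allow constants to depend on them. A superscript $\circ$ refers to the initial network with all kernels set to zero.

**Lemma A.5** (Backward signal). *At initialization, on the pair $(v_D,u)$,*

$$\sum_{|k|\ge K/4}|\hat\delta_1(k)-\hat\delta_1^\circ(k)|^2=O_P(b^2/K).$$

*Proof.* Let $\xi_\ell=\mathcal K_\ell h_{\ell-1}$, $\xi=(\xi_1,\dots,\xi_L)$ and $z_\ell=\mathcal K_\ell^*\delta_\ell$. Note that $\kappa$ and $\mathsf B$ are bounded.

*Step 1: the forward pass.* As above, $\|h_\ell\|_2=O_*(1)$ and $\|\nabla_yh_\ell\|_2=O_*(|y|^{1/2})$. Since $h_{\ell-1}$ is independent of $\mathcal K_\ell$, Lemma A.1 gives

$$\|\xi\|_\infty=O_*(b),\qquad\|\nabla_y\xi\|_2=O_*(b|y|^{1/2}),\qquad\|\nabla_y\xi\|_\infty=O_*(|y|^{1/2}).\tag{7}$$

For the first bound, apply part 2 of that lemma to each $\Pi_Nh_{\ell-1}$ and sum.

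Each of $h_\ell$, $f$, $\phi'(w_\ell)$ and $\phi''(w_\ell)$ has the form $\Phi(v_D(x),\xi(x))$ with $\Phi$ Lipschitz. Separating the cases $\nabla_y\chi(x)=0$ and $\nabla_y\chi(x)\ne0$ gives

$$|\nabla_y(\Phi-\Phi^\circ)|\lesssim|\nabla_y\xi|+\|\xi\|_\infty|\nabla_y\chi| .$$

Therefore, for every such $\Phi$,

$$\|\Phi-\Phi^\circ\|_\infty=O_*(b),\qquad\|\nabla_y(\Phi-\Phi^\circ)\|_2=O_*(b|y|^{1/2}).\tag{8}$$

Now write $z_\ell=\mathcal K_\ell^*\delta_\ell^\circ+\mathcal K_\ell^*(\delta_\ell-\delta_\ell^\circ)$, where $\delta_\ell^\circ$ is deterministic and bounded. Downward induction on $\ell$ gives

$$\|\delta_\ell-\delta_\ell^\circ\|_2+\|z_\ell\|_2=O_*(b).\tag{9}$$

*Step 2: the Hessian.* Fix $\ell$ and write $h=h_{\ell-1}$. The derivative of $\delta_\ell$ with respect to $w_\ell$ is

$$\mathsf H=\sum_{j\ge\ell}J_j^*M_jJ_j,\qquad J_\ell=I,\qquad J_j=(W_j+\mathcal K_j)\,\phi'(w_{j-1})\,J_{j-1}.$$

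Here $\phi'(w_j)$ acts as a diagonal matrix. For $j<L$, the operator $M_j$ is multiplication by $\operatorname{diag}\big(\phi''(w_j)\odot(W_{j+1}^\top\delta_{j+1}+z_{j+1})\big)$. The operator $M_L$ is multiplication by

$$\operatorname{diag}\big(\phi''(w_L)\odot Q^\top(f-u)\big)+\phi'(w_L)Q^\top Q\,\phi'(w_L).$$

As matrix-valued functions, $M_j^\circ$ is bounded, and $\|M_j-M_j^\circ\|_2=O_*(b)$ by (8) and (9).

Let $Y_k\ge1$ be the maximum, over $e=e_k\mathbf e_i$ with $i\le m$, of the quantities

$$\|J_je\|_\infty\quad(j\ge\ell),\qquad b^{-1}\|\mathcal K_j\phi'(w_{j-1})J_{j-1}e\|_2\quad(j>\ell).$$

The function $\phi'(w_{j-1})J_{j-1}e$ is independent of $\mathcal K_j$. By Lemma A.1, each conditional moment of $Y_k$ given $h$ is therefore bounded by a constant independent of $k$.

Let $X$ denote random variables that are $O_*(1)$ and do not depend on $k$. The recursion for $J_j$ and (8) give $\|(J_j-J_j^\circ)e\|_2\le bXY_k$. Define $t_k=\sum_i\langle e_k\mathbf e_i,\mathsf H\,e_k\mathbf e_i\rangle$. Since $\mathsf H^\circ$ is a multiplication operator, $t_k^\circ=t^\circ$ does not depend on $k$. Bounding $M_j$ in $L^2$ and $J_je$ in $L^\infty$, we obtain

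$$\|\mathsf He\|_2\le XY_k,\qquad|t_k-t^\circ|\le bXY_k^2 .\tag{10}$$

*Step 3: $z_\ell$ is small near the interface.* Let $\Gamma$ be the $2/K$-neighborhood of $\partial D$, and put

$$\|F\|_\Gamma^2=\|F\|_2^2+K\int_\Gamma|F|^2 .$$

On circles close to $\partial D$, the trace inequality bounds $\int|F|^2$ by $O(\|F\|_2\|F\|_{H^1})$. Hence $\|F\|_\Gamma\lesssim\sqrt N\|F\|_2$ when $F$ has degree at most $N$. We claim that

$$\|z_\ell\|_\Gamma=O_P(b).\tag{11}$$

Write $\mathcal K_\ell=b\sum_\alpha g_\alpha T_\alpha$, with one standard Gaussian $g_\alpha$ for each real parameter. Each $T_\alpha$ acts on one pair of frequencies, so

$$\sum_\alpha\big(\|T_\alpha F\|_\infty^2+\|T_\alpha^*F\|_\infty^2\big)\lesssim\|F\|_2^2 .$$

A fixed channel of $z_\ell(x)$ equals $\sum_\alpha g_\alpha A_\alpha$, where $A_\alpha$ is that channel of $b\,T_\alpha^*\delta_\ell(x)$. The $A_\alpha$ are smooth in $g$, with polynomially bounded derivatives. Two Gaussian integrations by parts (Nualart, 2006, Proposition 1.3.1) give

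$$\mathbb E\Big(\sum_\alpha(g_\alpha A_\alpha-\partial_\alpha A_\alpha)\Big)^2\le\mathbb E\sum_\alpha A_\alpha^2+\mathbb E\sum_{\alpha,\beta}(\partial_\beta A_\alpha)^2 .$$

Since $\partial_\beta\delta_\ell=b\,\mathsf HT_\beta h$, estimate (10) bounds the right side by a constant times

$$b^2\,\mathbb E\|\delta_\ell\|_2^2+b^4\,\mathbb E\Big[X^2\sum_kY_k^2|\hat h(k)|^2\Big]\lesssim b^2 .$$

Here the sum over $k$ is $O_*(1)$, by Minkowski's inequality conditionally on $h$.

The subtracted term $\sum_\alpha\partial_\alpha A_\alpha$ is the corresponding channel, at $x$, of

$$\mathcal O=b^2\sum_\alpha T_\alpha^*\mathsf HT_\alpha h=b^2\sum_{|k|\le K}\nu_kt_k\hat h(k)e_k .$$

The second equality holds because $\mathbb E[\overline{R(k)_{ij}}R(k')_{i'j'}]$ equals $\nu_kb^2$ if $(k,i,j)=(k',i',j')$, and vanishes otherwise. Integrating the variance bound over $x$ gives $\|z_\ell-\mathcal O\|_\Gamma=O_P(b)$.

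To bound $\mathcal O$, split

$$t_k\hat h=(t_k-t^\circ)\hat h+t^\circ(\hat h-\hat h^\circ)+t^\circ\hat h^\circ .$$

By (6), (8), (10) and conditional Minkowski, the first two terms have $\ell^2$ norm $O_*(bN^{-1/2})$ on the dyadic block $N$. Together they contribute $O_*(b^3\log K)=O_*(b)$ to $\|\mathcal O\|_\Gamma$.

Up to a constant function of size $O(b^2)$, the third term contributes $2b^2t^\circ$ times the $K$-th Fourier sum of $h^\circ$. That sum differs from the bounded function $h^\circ$ by $O(K^{-1/2})$ in $L^2$, so its $\Gamma$-norm is $O(1)$. This proves (11).

*Step 4: the high frequencies.* Let $[F]^2=K\operatorname{avg}_{|y|\le1/K}\|\nabla_yF\|_2^2$. Unrolling the backward pass gives

$$\delta_\ell=\Phi_\ell\,(f-u)+\sum_{j>\ell}\Phi_{\ell j}z_j ,$$

where the coefficients are bounded Lipschitz functions of $(v_D,\xi)$.

We have $[FG]\le\|F\|_\infty[G]+\|G\|_\infty[F]$ and $[u]+[\chi]\lesssim1$. So (8) gives $[\Phi_\ell(f-u)-\delta_\ell^\circ]=O_P(b)$. For the other terms,

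$$|\nabla_y(\Phi_{\ell j}z_j)|\lesssim|\nabla_yz_j|+|z_j|\big(|\nabla_y\chi|+\|\nabla_y\xi\|_\infty\big),$$

and $\nabla_y\chi$ is supported in $\Gamma$. By (7) and (11), $[\Phi_{\ell j}z_j]\lesssim[z_j]+O_P(b)$. Finally,

$$[z_j]\le[\mathcal K_j^*\delta_j^\circ]+\|\mathcal K_j\|\,[\delta_j-\delta_j^\circ],$$

and $\mathbb E[\mathcal K_j^*\delta_j^\circ]^2\lesssim b^2[\delta_j^\circ]^2\lesssim b^2$. Downward induction gives $[\delta_1-\delta_1^\circ]=O_P(b)$. Now apply (6). ∎

Let $\mathcal A=\{k\in\mathbb Z^2:K/2\le\|k\|\le K\}$. With $P^+$ the updated lifting, define the bounded symbol

$$\sigma(k)=-(\eta c)^{-1}\big(\Delta_1R_1(k)P^+\big)^{(1)} .$$

**Lemma A.6** (The update is a square wave). *For almost all local weights there are $\lambda\ne0$ and signs $s_1,s_2$, locally constant on an open set of directions of full measure, with the following property. For $\sigma_*$ as in (3), the mean of $|\sigma-\lambda\sigma_*|$ over $\mathcal A$ tends to zero in probability.*

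*Proof.* In the network without kernels, let $F(a)$ be the output at input value $a$. Let $F_1(a)$ be the derivative of that output with respect to $w_1^{(1)}$. The first channel of $\delta_1^\circ$ is $F_1(v_D)(F(v_D)-u)$. Up to an $H^1$ function, this equals $\psi\chi$, where

$$\psi=\alpha-\gamma u,\qquad\alpha=(F_1F)(a_1)-(F_1F)(a_0),\qquad\gamma=F_1(a_1)-F_1(a_0).$$

Write $\psi_\pm(\omega)=\psi(\pm r\omega)$. Let $g_j^\circ$ be the gradient of this network's loss with respect to $P_j$.

*Non-degeneracy.* The quantities $\alpha$, $\gamma$ and $g_j^\circ$ are analytic in the local weights. Let $\varphi$ be the $L$-fold composition of $\phi$. At $P=t\mathbf e_1$, $W_\ell=I$ and $Q=\mathbf e_1^\top$, we have $F(a)=\varphi(ta)$ and $F_1(a)=\varphi'(ta)$.

A continuous function that takes equal values at $ta_0$ and $ta_1$ for all $t$ is constant. Neither $\varphi'$ nor $\varphi\varphi'$ is constant, so $\gamma\not\equiv0$ and $\alpha\not\equiv0$.

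The part of $\psi_++\psi_-$ that is quadratic in $Q$ equals $2\alpha$. The part of $g_j^\circ$ that is quadratic in $Q$ is positive at $P=Q^\top=\mathbf e_j$ and $W_\ell=I$. So neither function vanishes identically.

A nonzero analytic function vanishes only on a null set. By Fubini's theorem and Assumption 4.1, almost all local weights therefore satisfy $g_j^\circ\ne0$ for every $j$, and $\psi_+\pm\psi_-\ne0$ for almost every $\omega$.

*Asymptotics.* Put $\theta=r\|k\|-3\pi/4$. For smooth $\psi$, stationary phase gives

$$\widehat{\psi\chi}(k)=C_r\|k\|^{-3/2}\big(\psi_+e^{-i\theta}+\psi_-e^{i\theta}\big)+O(\|k\|^{-5/2}),\qquad C_r>0 .\tag{12}$$

For our $\psi$, the same formula holds with an error of mean square $o(K^{-3})$ on $\mathcal A$. To see this, approximate $\psi$ uniformly by a smooth function, and let $\rho$ be the difference. Then use (6) and the bound $[\rho\chi]\lesssim\|\rho\|_\infty+K^{-1/2}\|\rho\|_{H^1}$.

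The $H^1$ term and the error in Lemma A.5 also have mean square $o_P(K^{-3})$ on $\mathcal A$. Using $\sin2\theta=\cos(2r\|k\|)$, we obtain, for a constant $C>0$,

$$C\|k\|^3\,\hat\delta_1^{(1)}(k)\overline{\hat v_D(k)}=(\psi_++\psi_-)\cos^2\theta+\tfrac i2(\psi_--\psi_+)\cos(2r\|k\|)+\mathrm{err}(k),$$

where the mean of $|\mathrm{err}|^2$ over $\mathcal A$ is $o_P(1)$.

Set $s_1=\operatorname{sgn}(\psi_++\psi_-)$ and $s_2=\operatorname{sgn}(\psi_--\psi_+)$. By equidistribution, both main terms are bounded away from zero outside an arbitrarily small fraction of $\mathcal A$. Since $\epsilon=o(K^{-3})$, the mean of $|S_\epsilon(G_1(k))_{1j}-\operatorname{sgn}(P_j)\sigma_*(k)|$ is $o_P(1)$.

By (9), the gradient for $P_j$ tends to $g_j^\circ$ in probability. Hence $P_j^+\to P_j-\eta\operatorname{sgn}g_j^\circ$. The lemma follows with

$$\lambda=\sum_j|P_j|-\eta\sum_j\operatorname{sgn}(P_jg_j^\circ).$$

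This is nonzero almost surely, because $\sum_j|P_j|\notin\eta\mathbb Z$ almost surely. ∎

**Reduction to a weighted average.** By Lemma A.1, $w_{1,1}(v_E)$ differs from $\Delta_1\mathcal K_1P^+v_E$ by $O_P(1)$ in $L^\infty$, uniformly in $E$.

Let $\Psi\ge0$ be a fixed smooth bump composed with an invertible linear map, and supported in $K/2\le\|k\|\le K$. Poisson summation gives $\|\sum_k\Psi(k)e_k\|_1\lesssim1$, uniformly in the linear map. Put $\Sigma=\sum_k\Psi(k)\|k\|^{-3/2}$, and let $\langle\cdot\rangle$ be the average with weights $\Psi(k)\|k\|^{-3/2}/\Sigma$. For every point $y$,

$$\|\Delta_1\mathcal K_1P^+v_E\|_\infty\gtrsim c\,\Sigma\,\Big|\Big\langle\sigma(k)\,\|k\|^{3/2}\,\widehat{\mathbf 1_E}(k)\,e^{ik\cdot y}\Big\rangle\Big| .\tag{13}$$

Our bumps vary on scales at least of order $K^{2/3}$. Tiling their supports by the smaller squares of Lemma A.4 shows that its conclusions also hold for $\langle\cdot\rangle$.

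**Proof of part 1.** Take $y=0$ and $\Psi(k)=\Psi_0(k/K)$, supported in a sector where $s_1$ and $s_2$ are constant. Then $\Sigma\asymp K^{1/2}$. Apply (12) to the disc of radius $2r$. By Lemma A.6 and equidistribution, the average in (13) converges in probability to a nonzero multiple of

$$\int_0^{2\pi}(s_1+is_2\operatorname{sgn}\cos t)\cos(t-3\pi/4)\,dt=4is_2\cos(3\pi/4)\ne0 .$$

This gives the lower bound $\Omega_P(c\sqrt K)$, which matches the upper bound.

**Proof of part 2.**

*A resonant point.* The curvature of $\partial E$ changes sign, so its radius of curvature takes every sufficiently large value. Pick $x_1\in\partial E$ where this radius is an odd multiple of $2r$. For almost every $r$, two further properties hold:

- (a) The curvature is nonzero at every boundary point whose normal is parallel to the normal at $x_1$.
- (b) No chord that is normal to $\partial E$ at both ends has length in $4r\mathbb N$.

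For (a), the critical values of the normal direction form a null set, by Sard's theorem. Where the curvature is nonzero, the normal direction is a local diffeomorphism and the radius of curvature is smooth. So the radii at points with a critical normal direction form a null set. For almost every $r$, no multiple of $2r$ lies in it.

For (b), the lengths in question are critical values of $\|x-x'\|$ on pairs of distinct boundary points, so Sard's theorem applies again.

*The phases.* Now rotate $E$, keeping the same notation, and let $\omega_0$ be the unit normal at $x_1$. Let $x_j$ be the finitely many boundary points with normal $\pm\omega_0$. Write their centers of curvature as $y_j=x_j-\varrho_j\omega_0$. Then every $\varrho_j$ is nonzero, and $\varrho_1=2n_1r$ for an odd integer $n_1$.

For almost every rotation, $s_1$ and $s_2$ are constant near $\omega_0$, and no $y_j-y_1$ is a nonzero element of $2\pi\mathbb Z^2$. Fix such a rotation.

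By (a), the divergence theorem and stationary phase, for $\omega$ near $\omega_0$ we have

$$\|k\|^{3/2}\,\widehat{\mathbf 1_E}(k)=\sum_jA_j(\omega)e^{-ip_j(k)}+O(1/\|k\|).$$

The amplitudes $A_j$ are continuous and nonzero. The phases are $p_j(k)=k\cdot x_j(\omega)$, where $x_j(\omega)$ is the boundary point near $x_j$ with normal $\pm\omega$. At $\omega_0$, the phase $p_j$ has gradient $x_j$ and Hessian $\varrho_j\,\omega_0^\perp\otimes\omega_0^\perp$. Therefore

$$p_j(k)=k\cdot y_j+\varrho_j\|k\|+O\big(\|k\|\,\|\omega-\omega_0\|^3\big).\tag{14}$$

For a small constant $\tau>0$, take

$$\Psi(k)=\Psi_1\Big(\frac{k\cdot\omega_0}{K}\Big)\,\Psi_2\Big(\frac{k\cdot\omega_0^\perp}{\tau K^{2/3}}\Big),$$

where $\Psi_1$ and $\Psi_2$ are fixed bumps supported in $[0.6,0.9]$ and $[-1,1]$. Then $\Sigma\asymp\tau K^{1/6}$, and the remainder in (14) is $O(\tau^3)$ on the support of $\Psi$.

*The main term.* We evaluate the average in (13) at $y=y_1$, first with $\sigma_*$ in place of $\sigma$. Expand

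$$\sigma_*(k)=\sum_n\sigma_ne^{2inr\|k\|}.$$

Here $\sigma_0=s_1$, $|\sigma_n|=2/(\pi|n|)$ for odd $n$, and all other coefficients vanish. By equidistribution, truncating this series changes the limiting average by at most a constant times the $\ell^2$ norm of its tail. So it suffices to treat each pair $(j,n)$, whose phase is $k\cdot y_1+2nr\|k\|-p_j(k)$.

- If $2nr\ne\varrho_j$, the phase has nonzero Hessian near $\omega_0$. Its contribution tends to zero by Lemma A.4. This case includes $n=0$.
- If $2nr=\varrho_j$ with $n$ odd and $j\ne1$, then $y_j\ne y_1$. Otherwise $x_j-x_1=2(n-n_1)r\,\omega_0$ would contradict (b). The phase is $k\cdot(y_1-y_j)+O(\tau^3)$, so the contribution is $O(\tau^3)+o(1)$. There is at most one such $n$ for each $j$.
- If $(j,n)=(1,n_1)$, the phase is $O(\tau^3)$. The contribution is $\sigma_{n_1}A_1(\omega_0)+O(\tau^3)+o(1)$.

Choose $\tau$ small, depending only on the shape of $E$ and on $r$. For almost every rotation and all large $K$, the average then has modulus at least $\frac12|\sigma_{n_1}A_1(\omega_0)|$. This positive number does not depend on the rotation.

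*The error.* It remains to replace $\lambda\sigma_*$ by $\sigma$, which costs $O(\langle|\sigma-\lambda\sigma_*|\rangle)$. Each $k\in\mathcal A$ lies in the support of $\Psi$ for a fraction $O(K^{-1/3})$ of the rotations, and then has weight $O(K^{-5/3})$. Hence, by Lemma A.6,

$$\mathbb E_\vartheta\langle|\sigma-\lambda\sigma_*|\rangle\lesssim K^{-2}\sum_{k\in\mathcal A}|\sigma(k)-\lambda\sigma_*(k)|=o_P(1).$$

So for almost all local weights, the right side of (13) is at least a positive multiple of $cK^{1/6}$, with conditional probability tending to one. Integrating over the local weights gives

$$\|w_{1,1}(v_{\vartheta E})\|_\infty=\Omega_P\big(K^{1/6}/\sqrt{\log K}\big).\qquad∎$$
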